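# A SQUARE-ROOT LAW FOR VECTOR ASSIGNMENT IN LOW DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the wafer-to-wafer integration problem (WWI), $m$ lots of $n$ binary vectors of length $p$ must be combined into $n$ stacks, so that the component-wise maxima of the stacks contain as few ones as possible. Dokka, Crama and Spieksma solve this problem in time $(mn)^{O(2^p)}$. We determine how far the exponent can be lowered when approximate solutions are accepted and $m,n$ belong to the input. Assume that, for some $\varepsilon>0$, 3SAT has no randomized algorithm with running time $O(2^{N^\varepsilon})$. Then the best ratio of a randomized algorithm with running time $(mn)^{O(2^\tau)}$ is $\Theta(\sqrt{p/\tau})$, for every function $\tau$ between $(\log p)^3$ and $p$ that meets mild regularity conditions. Under the same assumption, every constant-factor algorithm with running time $f(p)(mn)^{O(1)}$ needs a doubly exponential $f$. The matching algorithm is unconditional. We also show that the problem with non-binary vectors is strongly NP-hard already for $p=2$.

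**Key words.** multi-dimensional assignment; wafer-to-wafer integration; inapproximability; doubly exponential lower bounds

**AMS subject classifications.** 90C27, 68Q17, 68W25

## 1. Introduction.

### 1.1. Problem statement.

An instance of the *multi-dimensional vector assignment problem* (MVA) with additive costs consists of multisets $V_1,\dots,V_m$, called *lots*, each holding $n$ vectors of $\mathbb Z_+^p$. A *stack* takes one vector from every lot. Its cost is the sum of the entries of the component-wise maximum of its vectors. The task is to divide all vectors into $n$ stacks of minimum total cost. We write OPT for this minimum.

The problem WWI is the case of binary vectors. We identify these with subsets of $[p]=\{1,\dots,p\}$, so the cost of a stack is the size of a union. Throughout, $m,n\ge2$ belong to the input, and $\log$ has base 2.

EXAMPLE 1. *Take $V_1=\{\{1\},\{2\}\}$, $V_2=\{\{2\},\{3\}\}$ and $V_3=\{\{1\},\{3\}\}$. The stacks $(\{1\},\{2\},\{1\})$ and $(\{2\},\{3\},\{3\})$ have total cost 4. This is optimal, since a solution of cost 3 would give a 2-coloring of a triangle.*

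Dokka, Crama and Spieksma [8, Theorem 2.7] prove that the binary problem is polynomial for fixed $p$. Their algorithm takes time $(mn)^{O(2^p)}$. There is an easy way to trade accuracy for speed: merge the coordinates into blocks of size $g$ and solve the smaller instance. This gives ratio $g$ with exponent $2^{O(p/g)}$. We show that the right exponent for ratio $g$ is $2^{\Theta(p/g^2)}$, under a standard hypothesis and for $g$ up to about $\sqrt p/(\log p)^{3/2}$.

### 1.2. Wafer-to-wafer integration and related work.

WWI models the stacking of semiconductor wafers, where a vector marks the defective dies of a wafer [16]. Dokka et al. [7] give a $4/3$-approximation for $m=3$. The paper [8] obtains ratios linear in $m$, proves APX-hardness, and gives the exact algorithm just mentioned.

Three later papers are closest to ours.

- Bougeret et al. [3] prove that WWI is fixed-parameter tractable in $p$. They also prove hardness within $p^{1-\varepsilon}$ for the complementary objective of maximizing the yield. That bound does not transfer to the cost.
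- Bougeret, Duvillié, Giroudeau and Watrigant [5] show, under the Exponential Time Hypothesis (ETH), that exact solution takes time exponential in the optimal cost, even for fixed $n$. This excludes time $2^{o(p)}(mn)^{O(1)}$.
- Bougeret, Duvillié and Giroudeau [4] exclude a polynomial-time ratio $n-\varepsilon$ for fixed $n$, assuming P $\ne$ NP and the Unique Games Conjecture. A proof of that conjecture has been announced in [14].

To our knowledge, no lower bound beyond a single exponential in $p$ was known for WWI, even for exact algorithms. Our lower bounds are doubly exponential, and they extend to ratios $p^\alpha$ for every $\alpha<1/2$. Doubly exponential lower bounds are known for some other problems, including edge clique cover [6], approximation schemes for vector scheduling [1], and high-multiplicity bin packing [13].

We use several known ideas. The reduction starts from the PCP theorem of Dinur et al. [9]. It forms the partial assignments of Feige et al. [11] and samples them as in the randomized graph products of Berman and Schnitger [2]. It then encodes them by a random superimposed code. The first step of Lemma 4.3 is the density-restoring argument of Göös et al. [12]. The algorithm rounds the linear relaxation of the formulation in [8, Section 5]. Its analysis combines Rado's theorem [15] with the usual union bound for matchings in random bipartite graphs, as in Walkup [17].

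### 1.3. Contents of the paper.

Section 2 reformulates the problem, describes the algorithm and lists the results. Section 3 analyzes the algorithm, and Section 4 proves the matching lower bound. Section 5 treats non-binary vectors. Section 6 lists some open questions.

## 2. Problem formulation, hypothesis, algorithm and results.

### 2.1. Problem formulation.

A *plan* is a list of $n$ subsets of $[p]$, and its cost is the sum of their sizes. It is *feasible* if the vectors of each lot can be matched bijectively to entries that contain them. The unions of the stacks of any solution form a feasible plan. Conversely, $m$ bipartite matchings turn a feasible plan into a solution of no greater cost. So OPT is the minimum cost of a feasible plan.

A *fractional plan* is a vector $(x_S)_{S\subseteq[p]}\ge0$ such that, for each lot $V_i$, there are numbers $z_{vS}\ge0$, indexed by the pairs with $v\in V_i$ and $v\subseteq S$, that satisfy
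$$\sum_S z_{vS}=1\quad(v\in V_i),\qquad \sum_v z_{vS}=x_S\quad(S\subseteq[p]).\tag{2.1}$$
Its total mass is $n$. For any vector $x$ we write $c(x)=\sum_S|S|x_S$. We identify a list of sets with its vector of multiplicities. Moving mass from a set to a superset turns a fractional plan into another fractional plan.

### 2.2. The complexity hypothesis.

**Hypothesis A.** There is $\varepsilon>0$ such that no bounded-error randomized algorithm decides 3SAT on formulas of length $N$ in time $O(2^{N^\varepsilon})$.

This is implied by the randomized version of ETH.

A randomized algorithm *has ratio* $\rho$ if it always returns a solution, and this solution costs at most $\rho\cdot\mathrm{OPT}$ with probability at least $2/3$.

A *budget* is an integer-valued function $\tau(p)$, computable in time polynomial in $p$, such that for all large $p$
$$(\log p)^3\le\tau(p)\le p\qquad\text{and}\qquad\tau(p+1)\le2\tau(p).$$

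### 2.3. The algorithm.

Let $K\ge64$ be an integer. A set is *light* if its size is at most $p/K^3$, and *heavy* otherwise. Divide $[p]$ into $\lceil p/K\rceil$ blocks of size at most $K$. Let $\overline S$ be the union of the blocks that meet $S$, so that $|\overline S|\le K|S|$. Put
$$s=\lceil\log m\rceil+6,\qquad r=K^3s\,\lceil4^{p/K^2}\rceil.$$

**Algorithm 1.** Store the plan consisting of $n$ copies of $[p]$. Then perform the following steps for every multiset $F_0$ of at most $n$ light sets and every list $H$ of at most $r$ heavy sets. The entries of $H$ are called *helpers*.

1. If $F_0+H$ is a feasible plan, store it. If $|H|<r$, go to the next pair $(F_0,H)$.
2. Find $x\ge0$ of minimum cost such that $F_0+H+x$ is a fractional plan. If there is none, go to the next pair.
3. Set $F=F_0$. For every union of blocks $U$, let $X_U=\sum_{S:\overline S=U}x_S$. Add $\lfloor X_U\rfloor$ copies of $U$ to $F$, and remove total mass $\lfloor X_U\rfloor$ from these $x_S$, keeping them nonnegative.
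4. Let $y$ be the sum of $H$ and what remains of $x$. Its mass is $h=n-|F|$. Put $u=\lceil h/K^3\rceil$.
5. For $j=1,\dots,h-u$, let $T_j$ be the union of $K$ samples from the distribution $y/h$ and $K$ uniformly chosen helpers. All choices are independent.
6. If $F$, the sets $T_j$ and $u$ copies of $[p]$ form a feasible plan, store it.

Return a solution obtained from the cheapest stored plan.

The square in $p/K^2$ has two sources. Step 3 leaves only about $2^{p/K}$ stacks undecided. Each of these then takes $K$ helpers, so the number of helpers needs to be only about the $K$th root of $2^{p/K}$. The two operations each cost a factor $K$, but these losses add.

### 2.4. Overview of results.

The upper bound needs no hypothesis.

THEOREM 2.1. *For every integer $K\ge64$, Algorithm 1 has ratio $8K$ for WWI and runs in time $(mn)^{O(pK^34^{p/K^2})}$. In particular, for every budget $\tau$, ratio $O(\sqrt{p/\tau(p)})$ is achievable in randomized time $(mn)^{O(2^{\tau(p)})}$.*

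This is proved in Section 3. Our main result, proved in Section 4, shows that the ratio is optimal up to a constant factor.

THEOREM 2.2. *Under Hypothesis A there is a constant $c_0>0$ with the following property. For every budget $\tau$, no randomized algorithm for WWI with running time $(mn)^{O(2^{\tau(p)})}$ has ratio at most $c_0\sqrt{p/\tau(p)}$ for all large $p$.*

Three choices of the budget are of particular interest.

COROLLARY 2.3. *Under Hypothesis A, the following hold for randomized algorithms for WWI.*

1. *No constant ratio is achievable in time $(mn)^{2^{o(p)}}$. In particular, none is achievable in time $2^{2^{o(p)}}(mn)^{O(1)}$.*
2. *For fixed $0\le\alpha<1/2$, ratio $p^\alpha$ is achievable in time $(mn)^{2^{O(p^{1-2\alpha})}}$, but not in time $(mn)^{2^{o(p^{1-2\alpha})}}$.*
3. *No ratio $o(\sqrt p/(\log p)^{3/2})$ is achievable in time $(mn)^{p^{O(1)}}$, whereas ratio $O(\sqrt p)$ is.*

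Finally, Section 5 shows that the exact algorithm of [8] cannot be extended to non-binary vectors unless P = NP.

THEOREM 2.4. *MVA with additive costs is strongly NP-hard for $p=2$, when $m$ belongs to the input.*

## 3. Proof of the approximation ratio.

Fix an optimal plan, and let $n^*$ be its number of heavy entries. If $n^*\le r$, then Step 1 finds this plan. We therefore assume that $n^*>r$.

We study the iteration in which $F_0$ consists of the light entries of the optimal plan and $H$ consists of its $r$ smallest heavy entries. Step 2 then finds a fractional plan of cost at most OPT. After Step 4, $F+y$ is a fractional plan, and
$$r\le h\le\min\{n^*,\ r+2^{\lceil p/K\rceil}\},\qquad s\le u\le 2h/K^3.\tag{3.1}$$

### 3.1. The cost.

LEMMA 3.1. *The plan considered in Step 6 has expected cost at most $(2K+2)\mathrm{OPT}$.*

*Proof.* Step 3 multiplies the cost of the mass that it moves by at most $K$. Hence $c(F)+Kc(y)\le K\cdot\mathrm{OPT}$. The samples from $y/h$ have expected total size at most $Kc(y)$, so this bound covers both $F$ and the samples.

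The chosen helpers have expected total size at most $Kn^*c(H)/r$. By the choice of $H$, this is at most $K\cdot\mathrm{OPT}$.

The copies of $[p]$ cost $up\le2n^*p/K^3\le2\,\mathrm{OPT}$, because each heavy set has size greater than $p/K^3$. ∎

### 3.2. Feasibility.

The helpers take care of small families of the sets $T_j$, for all lots at once.

LEMMA 3.2. *With probability at least $0.99$, every $J\subseteq[h-u]$ with $|J|\le s$ has the property that the sets $T_j$, $j\in J$, together choose at least $|J|$ different entries of $H$.*

*Proof.* The probability that some $J$ of size $a\le s$ fails is at most
$$\binom ha\binom ra\Big(\frac ar\Big)^{Ka}\le\Big(e^2\,\frac hr\Big(\frac sr\Big)^{K-2}\Big)^a.$$
By (3.1), $h/r\le4\cdot2^{p/K}$. By the definition of $r$, we have $(s/r)^{K-2}\le K^{-3}2^{-p/K}$. So the bound is at most $(4e^2/K^3)^a$, and its sum over $a\ge1$ is below $0.01$. ∎

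For larger families, the samples from $y/h$ fail rarely enough to allow a union bound over the lots.

LEMMA 3.3. *The plan considered in Step 6 is feasible with probability at least $0.94$.*

*Proof.* Fix a lot $V_i$, and a solution of (2.1) for $F+y$. Split this solution into a part sent to $F$ and a part sent to $y$. Let $w_v$ be the amount of the vector $v$ that is sent to $y$.

The part sent to $F$ is a fractional bipartite matching that saturates the entries of $F$. It is therefore a convex combination of matchings that saturate $F$. The subsets of $V_i$ that can be matched bijectively to $F$ are the bases of a transversal matroid. Let $M$ be its dual, which has rank $h$. Then $w$ is a convex combination of bases of $M$, so
$$w(Q)\le\operatorname{rk}(Q)\qquad\text{for all }Q\subseteq V_i.\tag{3.2}$$

Let $Q_j$ consist of the vectors of $V_i$ contained in $T_j$. It suffices to prove that
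$$\operatorname{rk}\Big(\bigcup_{j\in J}Q_j\Big)\ge|J|\qquad\text{for all }J\subseteq[h-u].\tag{3.3}$$
Indeed, Rado's theorem [15] states that (3.3) holds exactly when the sets $Q_j$ have distinct representatives that form an independent set. By the definition of $M$, the entries of $F$ can then be matched to other vectors of $V_i$. The remaining $u$ vectors go to the copies of $[p]$.

*Sets with $|J|\le s$.* Since $y\ge H$, some fractional matching saturates $F+H$, and hence so does some integral matching. The vectors that it assigns to the helpers are independent in $M$. If $T_j$ chooses a helper, then $Q_j$ contains the vector of that helper. So the event of Lemma 3.2 implies (3.3) for $|J|\le s$, in every lot.

*Sets with $|J|=a>s$.* A sample $S$ from $y/h$ can be generated by drawing a pair $(v,S)$ with probability proportional to the amount of $v$ sent to $S$ in the $y$-part. Then $v\subseteq S$, and $v$ has distribution $w/h$. The indices in $J$ give $Ka$ independent vectors of this kind, all in $\bigcup_{j\in J}Q_j$.

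Reveal these vectors one at a time. If the current rank is $\varrho$, then (3.2), applied to the current span, shows that the next vector raises the rank with probability at least $1-\varrho/h$. So the rank stochastically dominates the number of different values among $Ka$ uniform draws from $[h]$. The probability that some $J$ of size $a$ violates (3.3) is therefore at most
$$\binom ha^2\Big(\frac ah\Big)^{Ka}.$$
If $a\le h/2$, this is at most $(e^22^{-(K-2)})^a\le2^{-a}$. If $a>h/2$, put $d=h-a$. Then $d\ge u\ge h/K^3$, and the bound is at most
$$(eK^3)^{2d}e^{-Kd/2}\le2^{-d},$$
because $K\ge64$. Since $a>s$ and $d\ge s$, the sum over all $a$ is at most $3\cdot2^{-s}$.

Over all lots, the total probability of failure is at most $0.01+3m2^{-s}\le0.01+3/64<0.06$. ∎

### 3.3. Ratio and running time.

*Proof of Theorem 2.1.* By Lemma 3.1 and Markov's inequality, the plan of Step 6 costs more than $8K\cdot\mathrm{OPT}$ with probability at most $0.26$. Together with Lemma 3.3, this gives success probability at least $0.68$.

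The number of light sets is at most $(eK^3)^{p/K^3}\le2^{p/K^2}$. Hence there are at most
$$(n+1)^{2^{p/K^2}}(2^p+1)^r$$
iterations. Each takes time polynomial in $2^p$, $m$, $n$ and $K$. This gives the stated running time.

For a budget $\tau$, take $K=\max\{64,\lceil2\sqrt{p/\tau}\rceil\}$. Then $pK^34^{p/K^2}=O(p^{5/2}2^{\tau/2})=O(2^\tau)$. ∎

## 4. WWI is hard to approximate in low dimension.

We derive Theorem 2.2 from the following reduction.

THEOREM 4.1. *There are a constant $C$ and a randomized algorithm with the following properties. The input is a 3CNF formula $\varphi$ of sufficiently large length $N$ and an integer $g$ with $1\le g\le2^{(\log N)^{1/3}}$. The output is a WWI instance with $p\le Cg^2\log N$ and a number $\beta$. With probability at least $0.9$,*

- *if $\varphi$ is satisfiable, then $\mathrm{OPT}\le\beta$;*
- *if $\varphi$ is unsatisfiable, then $\mathrm{OPT}>g\beta$.*

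*The running time is $2^{N^{o(1)}}$, uniformly in $g$. For fixed $g$ it is polynomial in $N$.*

In the intended solution, most stacks encode one partial assignment each. A stack that is $g$ times as expensive can encode $O(g)$ partial assignments. The main step shows that, if $\varphi$ is unsatisfiable, every large family of such stacks contains a small subfamily with fewer compatible partial assignments than stacks. We can afford one lot for each possible subfamily of this kind, and that lot rules it out.

The notation of this section is independent of Section 3. Asymptotic statements refer to $N\to\infty$ and are uniform in $g$.

### 4.1. Groups and records.

We use the PCP theorem of Dinur, Fischer, Kindler, Raz and Safra [9], in the form of [10, Theorem 1.5] with exponent $1/2$.

**PCP theorem.** *There are integer constants $D,\kappa\ge1$ with the following property. Put $\delta=2^{-\sqrt{\log N}}$. A formula $\varphi$ of length $N$ can be transformed in polynomial time into a list of constraints, each on $D$ variables over an alphabet $\Sigma$ with $|\Sigma|\le\delta^{-\kappa}$. If $\varphi$ is satisfiable, some assignment satisfies all constraints. Otherwise, every assignment satisfies at most a fraction $\delta$ of them.*

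Using dummy variables, we may assume that the $D$ variables of a constraint are distinct. Let $t=N^{O(1)}$ be the maximum of $N$, $|\Sigma|$ and the number of variables. Put
$$q=64g,\qquad \ell=6q,\qquad b=8D\ell,\qquad L=3b^2,$$
$$\Delta=\lceil8D\ln\ell\rceil,\qquad R=b^\Delta,\qquad \nu=t^{11b},\qquad k=\Big\lceil\frac{4\log\nu}{\log(1/\delta)}\Big\rceil.$$
We have $\log L=O((\log N)^{1/3})$ and $\log R=O(\log^2q)=O((\log N)^{2/3})$. So, for large $N$,
$$L^D\delta\le\sqrt\delta/4,\qquad R=N^{o(1)}\le t.\tag{4.1}$$

Choose $\nu$ *groups* independently. Each is a sequence of $k$ independent, uniformly random constraints. A *record* consists of a group and, for each of its $k$ constraints, a satisfying assignment of that constraint. Thus a record has $Dk$ *slots*, each a pair (variable, value). Records from different groups are regarded as different. The number of records is at most
$$\nu|\Sigma|^{Dk}\le\nu(\nu^4/\delta)^{\kappa D}\le\nu^{6\kappa D}.\tag{4.2}$$

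A record is *true* under an assignment $f$ if $f(x)=a$ for each of its slots $(x,a)$. Every group has at most one true record. It has exactly one if $f$ satisfies all constraints.

A *list assignment* $\Lambda$ gives each variable $x$ a set $\Lambda(x)\subseteq\Sigma$ of at most $L$ values. A slot $(x,a)$ is *outside* $\Lambda$ if $a\notin\Lambda(x)$. A group is *exceptional* for $\Lambda$ if one of its records has fewer than $k/2$ slots outside $\Lambda$. We call the groups *sound* if every list assignment has at most $t^2$ exceptional groups.

LEMMA 4.2. *If $\varphi$ is unsatisfiable, then the groups are sound with probability $1-o(1)$.*

*Proof.* Fix $\Lambda$. Call a constraint *covered* if it has a satisfying assignment with all values in the lists. Choose a uniform value from each nonempty list. This satisfies each covered constraint with probability at least $L^{-D}$. So the fraction of covered constraints is at most $L^D\delta\le\sqrt\delta/4$.

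An exceptional group has at least $k/2$ covered constraints. Each group is therefore exceptional with probability at most
$$2^k(\sqrt\delta/4)^{k/2}=\delta^{k/4}\le1/\nu.$$
The probability of having $t^2$ or more exceptional groups is at most $\binom{\nu}{t^2}\nu^{-t^2}\le1/(t^2)!$. There are at most $2^{t^2}$ list assignments, so a union bound completes the proof. ∎

### 4.2. Small families with few true records.

In this subsection the groups are sound. We consider a finite set of *items*. Each item $y$ carries $\ell$ arbitrary records $v_1(y),\dots,v_\ell(y)$. Our aim is to find $R$ items that carry fewer than $R$ true records under every assignment.

The next lemma deals with a constant fraction of the indices $i\in[\ell]$ at once.

LEMMA 4.3. *Let $Y$ be a nonempty set of items and let $I\subseteq[\ell]$. There are sets $Y_1,\dots,Y_b\subseteq Y$ and $I_1,\dots,I_b\subseteq I$ with*
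$$|Y_j|\ge t^{-10|I|}|Y|,\qquad |I_j|\le\Big(1-\frac1{8D}\Big)|I|,$$
*such that, for every assignment $f$ and every $i\in I$, one of the following holds.*

(a) *The set $\{v_i(y):y\in Y_1\cup\dots\cup Y_b\}$ contains at most one true record.*

(b) *There is at most one $j$ such that $i\notin I_j$ and $v_i(y)$ is true for some $y\in Y_j$.*

*Proof. Step 1: fixing frequent groups.* Choose an inclusion-maximal $F\subseteq I$ for which there is $Y'\subseteq Y$ with the following two properties: $|Y'|\ge t^{-10|F|}|Y|$, and for each $i\in F$ the group of $v_i(y)$ is the same for all $y\in Y'$. The empty set qualifies, so $F$ exists.

All the sets $Y_j$ will lie in $Y'$. Hence (a) will hold for $i\in F$. If $F=I$, take $Y_j=Y'$ and $I_j=\emptyset$. Otherwise put $I'=I\setminus F$ and $r=|I'|\ge1$.

Let $y$ be uniform in $Y'$. By maximality, for every nonempty $G\subseteq I'$ and all groups $\gamma_i$, $i\in G$,
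$$\Pr[\,v_i(y)\text{ belongs to }\gamma_i\text{ for all }i\in G\,]<t^{-10|G|}.\tag{4.3}$$

*Step 2: many values are hard to predict.* Given $y$, choose a uniform slot $(x_i,a_i)$ of $v_i(y)$, independently for each $i\in I'$. Write $\mathbf x=(x_i)$ and $\mathbf a=(a_i)$. For each possible value of $\mathbf x$, define
$$\Lambda_i(\mathbf x)=\{\sigma\in\Sigma:\Pr[a_i=\sigma\mid\mathbf x]\ge1/L\}.$$
Take this set to be empty if $\mathbf x$ has probability zero. Call the index $i$ *rare* if $a_i\notin\Lambda_i(\mathbf x)$. This depends only on $(\mathbf x,\mathbf a)$.

Let $\mathbf x_{-i}$ denote $\mathbf x$ without its $i$th entry. For fixed $\mathbf x_{-i}$, the map $x_i\mapsto\Lambda_i(\mathbf x)$ is a list assignment. Let $E_i(\mathbf x_{-i})$ be its set of exceptional groups, which has size at most $t^2$. Call $i$ *bad* if the group of $v_i(y)$ belongs to $E_i(\mathbf x_{-i})$.

Fix a tuple $\boldsymbol\xi$ of $r$ variables and a set $G\subseteq I'$ with $|G|\ge r/4$. By (4.3), the probability over $y$ that the group of $v_i(y)$ lies in $E_i(\boldsymbol\xi_{-i})$ for all $i\in G$ is at most $t^{-8|G|}\le t^{-2r}$. There are at most $(2t)^r$ pairs $(\boldsymbol\xi,G)$. So the probability of having at least $r/4$ bad indices is at most $(2/t)^r\le1/4$. It follows that the expected number of bad indices is at most $r/2$.

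Now condition on $y$ and $\mathbf x_{-i}$. These determine whether $i$ is bad, and the $i$th slot is still uniform. If $i$ is not bad, then at least $k/2$ of the $Dk$ choices of that slot make $i$ rare. The expected number of rare indices is therefore at least $r/(4D)$. Consequently, with probability at least $1/(8D)$, there are at least $r/(8D)$ rare indices.

*Step 3: choosing conflicting outcomes.* Call an outcome $(\mathbf x,\mathbf a)$ *good* if it has at least $r/(8D)$ rare indices and has probability at least $t^{-3r}$. There are at most $t^{2r}$ outcomes. Those of probability below $t^{-3r}$ thus have total probability at most $1/t\le1/(16D)$. So we can fix $\mathbf x$ with
$$\Pr[\text{good}\mid\mathbf x]\ge\frac1{16D}.$$

We choose good outcomes $(\mathbf x,\mathbf a^1),\dots,(\mathbf x,\mathbf a^b)$ in turn. We require that, at each of its rare indices, $\mathbf a^j$ differs from all earlier vectors. For a fixed index $i$ and a fixed value $\sigma$, the event that $i$ is rare and $a_i=\sigma$ has conditional probability less than $1/L$. So the requirement excludes outcomes of conditional probability at most $b\ell/L=1/(24D)$. Hence a choice is always available.

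Let $I_j$ be the set of indices of $I'$ that are not rare in $(\mathbf x,\mathbf a^j)$. Let
$$Y_j=\{y\in Y':(x_i,a_i^j)\text{ is a slot of }v_i(y)\text{ for all }i\in I'\}.$$
The bound on $|I_j|$ holds because the outcome is good. The outcome can occur only if $y\in Y_j$, so
$$|Y_j|\ge t^{-3r}|Y'|\ge t^{-10|I|}|Y|.$$

Finally, suppose that $i\in I'$ lies in neither $I_j$ nor $I_{j'}$, where $j<j'$. Then $a_i^j\ne a_i^{j'}$. For $y\in Y_j$ and $y'\in Y_{j'}$, the records $v_i(y)$ and $v_i(y')$ give different values to $x_i$, so they cannot both be true. This proves (b) for $i\in I'$. ∎

LEMMA 4.4. *Every set of at least $\nu/2$ items contains $R$ distinct items such that, under every assignment, fewer than $R$ distinct records carried by these items are true.*

*Proof.* Build a complete $b$-ary tree of depth $\Delta$ whose nodes are labeled by pairs $(Y,I)$. At the root, $Y$ is the given set and $I=[\ell]$. The children of a node receive the labels supplied by Lemma 4.3.

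Put $\theta=1-1/(8D)$. At depth $e$ we have $|I|\le\theta^e\ell$. Moreover,
$$\theta^\Delta\ell<1,\qquad \sum_{e=0}^{\Delta-1}\theta^e\ell<8D\ell=b.$$
So every leaf has $I=\emptyset$ and $|Y|\ge t^{-10b}\nu/2=t^b/2\ge R$. There are $R$ leaves. We can thus choose distinct items $y_\lambda$, one from the set of each leaf $\lambda$.

Fix an assignment. For a leaf $\lambda$ and an index $i$, consider the last node on the path from the root to $\lambda$ whose index set contains $i$. Charge the record $v_i(y_\lambda)$ to this node and this index.

By Lemma 4.3, a node at depth $e$ and one of its indices are charged at most $b^{\Delta-e-1}$ distinct true records. Indeed, in case (a) there is at most one such record, and in case (b) they all come from the leaves below one child. The total number of distinct true records is therefore at most
$$\sum_{e=0}^{\Delta-1}b^e\cdot\theta^e\ell\cdot b^{\Delta-e-1}<b^\Delta=R.\qquad∎$$

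### 4.3. The instance.

Put $W=\lceil30\kappa D\log\nu\rceil$ and $p=Wq$. By (4.2), there are at most $2^{W/5}$ records. Since $\log\nu=O(g\log N)$, we have $p=O(g^2\log N)$.

Arrange the $p$ coordinates in $W$ rows of length $q$. Give each record $v$ a *codeword* $B_v\subseteq[p]$, which contains one uniformly random coordinate from each row. All these choices are independent.

A set $S\subseteq[p]$ is *cheap* if $|S|\le p/16$. A record $v$ is *near* $S$ if $|B_v\cap S|\ge W/2$.

LEMMA 4.5. *With probability $1-o(1)$, every cheap set has fewer than $\ell$ records near it.*

*Proof.* For a fixed cheap set $S$, independence of the rows gives
$$\mathbb E\,2^{|B_v\cap S|}\le e^{|S|/q}\le e^{W/16}\le2^{W/10}.$$
So $v$ is near $S$ with probability at most $2^{-2W/5}$. A union bound over $S$ and over the sets of $\ell$ records bounds the probability of failure by
$$2^p\big(2^{W/5}2^{-2W/5}\big)^\ell=2^{-p/5}.\qquad∎$$

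Put $\eta=1/(4q)$ and $d=\lceil\log(R/\eta)\rceil$. For large $N$ we have $d\le W$. A *pattern* is a set of $d$ coordinates in different rows. The number of patterns is $P=\binom Wd q^d\le p^d$. Thus
$$\log P=O\big(\log^2q\,(\log q+\log\log N)\big)=o(q\log N).$$
It follows that $P$, $R$ and $1/\eta$ are all $\nu^{o(1)}$. Define
$$\mu=\lceil(1+3\eta)\nu/P\rceil,\qquad n=\mu P+R,\qquad \beta=2\nu W.$$
For large $N$ we have $P+R\le\eta\nu$, and hence
$$\nu\le n\le(1+1/q)\nu.\tag{4.4}$$

Call a sequence $(S_1,\dots,S_R)$ of cheap sets *forbidden* if, under every assignment, fewer than $R$ of the records near one of its sets are true. For each forbidden sequence, create a lot consisting of

- $R-1$ copies of the empty set;
- $\mu$ copies of each pattern that is contained in none of $S_1,\dots,S_R$;
- enough copies of $[p]$ to bring the size of the lot to $n$.

Add two lots of $n$ empty sets each, to ensure that $m\ge2$.

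There are at most $2^{pR}$ sequences. To test whether one is forbidden, we enumerate all sets of $R$ records near its members and check whether their slots are consistent. The whole construction thus takes time $2^{O(pR)}$. This is $2^{N^{o(1)}}$. For fixed $g$, the number $R$ is constant and the time is polynomial.

### 4.4. The gap.

LEMMA 4.6. *If $\varphi$ is satisfiable, then $\mathrm{OPT}\le\beta$ with probability $1-o(1)$.*

*Proof.* Fix the groups and an assignment that satisfies all constraints. There are exactly $\nu$ true records, and their codewords are independent.

The number of these codewords that contain a given pattern is binomial with mean $\nu q^{-d}$. Apply Chebyshev's inequality and a union bound over the patterns. Except with probability $Pq^d/(\eta^2\nu)=o(1)$, every pattern lies in at most $(1+\eta)\nu q^{-d}$ true codewords. Assume that this holds.

Consider the plan formed by the $\nu$ true codewords and $n-\nu$ copies of $[p]$. By (4.4), its cost is at most $\nu W+(\nu/q)p=\beta$. To prove that it is feasible, it suffices to match the true codewords to distinct vectors of each lot. The copies of $[p]$ can take the remaining vectors.

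Take the lot of a forbidden sequence $(S_1,\dots,S_R)$. At most $R-1$ true records are near one of its sets. Match their codewords to the empty sets.

Let $v$ be any other true record. Its codeword contains $\binom Wd$ patterns. Since $|B_v\cap S_j|<W/2$, at most a fraction $2^{-d}$ of them lie in $S_j$. So at least a fraction $1-R2^{-d}\ge1-\eta$ of them occur in the lot. Let $v$ spread one unit of weight evenly over these patterns. Each pattern then receives weight at most
$$\frac{(1+\eta)\nu q^{-d}}{(1-\eta)\binom Wd}\le\frac{(1+3\eta)\nu}P\le\mu.$$
We have obtained a fractional matching that saturates the remaining codewords. By integrality of bipartite matching, there is also an integral one. ∎

LEMMA 4.7. *If $\varphi$ is unsatisfiable, then $\mathrm{OPT}>g\beta$ with probability $1-o(1)$.*

*Proof.* Assume the conclusions of Lemmas 4.2 and 4.5. Suppose that a feasible plan has at least $\nu/2$ cheap entries. Regard each of these entries as an item. Let it carry the records near it, padded with arbitrary records to a list of length $\ell$.

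Lemma 4.4 gives $R$ entries, at different positions of the plan, that form a forbidden sequence. (If there are no records at all, any $R$ cheap entries do.) In the lot of this sequence, the only vectors contained in any of these entries are the $R-1$ empty sets. This contradicts feasibility.

So every feasible plan has more than $n-\nu/2\ge\nu/2$ entries that are not cheap. Its cost exceeds $\nu p/32=2g\nu W=g\beta$. ∎

Lemmas 4.6 and 4.7 complete the proof of Theorem 4.1.

### 4.5. The lower bound on running time.

*Proof of Theorem 2.2.* Take $\varepsilon\le1$ from Hypothesis A and $C\ge1$ from Theorem 4.1. Put $c_0=\sqrt{\varepsilon/(16C)}$. Suppose that an algorithm as in the statement exists. Let $p_0$ be such that its guarantee and the conditions on $\tau$ hold for $p\ge p_0$.

Given a formula of large length $N$, find the least $p\ge p_0$ with $\tau(p)\ge(\varepsilon/4)\log N$. The conditions on a budget give
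$$\tau(p)\le(\varepsilon/2)\log N,\qquad p\le2^{(\log N)^{1/3}}.$$
Let $\rho=c_0\sqrt{p/\tau(p)}$. Since $\rho$ bounds an approximation ratio, it is at least 1. So $g=\lceil\rho\rceil$ satisfies $g\le2\rho$ and $g\le p$. Theorem 4.1 gives an instance of dimension at most
$$Cg^2\log N\le4Cc_0^2\,\frac p{\tau(p)}\log N\le p.$$
Add unused coordinates to make the dimension exactly $p$.

Run the supposed algorithm three times, and accept if it finds a solution of cost at most $g\beta$. The probability of error is at most $0.1+1/27<1/3$. Since $mn\le2^{N^{o(1)}}$ and $2^{\tau(p)}\le N^{\varepsilon/2}$, the total time is $2^{N^{\varepsilon/2+o(1)}}$. This contradicts Hypothesis A. ∎

*Proof of Corollary 2.3.* For the lower bounds, apply Theorem 2.2 with the following budgets: $\lfloor c_0^2p/\rho^2\rfloor$ for a constant ratio $\rho$ in part 1, $\lfloor c_0^2p^{1-2\alpha}\rfloor$ in part 2, and $\lceil\log p\rceil^3$ in part 3.

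For the upper bound in part 2, use Theorem 2.1 with $K=\lfloor p^\alpha/8\rfloor$ if this is at least 64, and the exact algorithm of [8] otherwise. For part 3, take $K=\max\{64,\lceil\sqrt p\rceil\}$. ∎

## 5. Non-binary inputs and fixed p.

For $p=1$, it is optimal to sort every lot and to stack vectors of equal rank. We show that the problem becomes hard in the next dimension. Plans are defined as before, with the component-wise order in place of inclusion.

*Proof of Theorem 2.4.* We reduce from Vertex Cover. Let $G$ be a graph on $\{1,\dots,N\}$, and let $1\le k\le N$. Put $a_i=(i,N+1-i)$. These vectors have cost $N+1$ and are pairwise incomparable. For $i<j$, let $a_{ij}$ be the component-wise maximum of $a_i$ and $a_j$. Its cost is greater than $N+1$.

Let $E$ contain one vector $a_{ij}$ for each edge $ij$. Let $F$ consist of $E$ together with $k$ further copies of $a_{i,i+1}$ for each $i<N$. Write $c(F)$ for the total cost of $F$. We use the following lots, each of size $n=|F|+k$.

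- $V_0$ consists of $F$ and $k$ zero vectors.
- $V_1$ consists of $E$ and $k$ copies of each $a_i$.
- For each edge $ij$, the lot $V_{ij}$ consists of $F$ with one copy of $a_{ij}$ removed, the two vectors $a_i$ and $a_j$, and $k-1$ zero vectors.

We claim that $\mathrm{OPT}\le c(F)+k(N+1)$ if and only if $G$ has a vertex cover of size $k$.

Given such a cover, take the plan formed by $F$ and the vectors $a_v$ for $v$ in the cover. It has the required cost, and it can clearly be matched to $V_0$. To match $V_{ij}$, send the vector of a covered endpoint to its own entry, and the vector of the other endpoint to the free copy of $a_{ij}$. To match $V_1$, first match $E$ to itself. Then give each cover vertex $v$ one copy of the vectors $a_1,\dots,a_N$ and one copy of the entries $a_{12},\dots,a_{N-1,N}$. Send $a_v$ to its own entry. Send $a_i$ to $a_{i,i+1}$ for $i<v$, and to $a_{i-1,i}$ for $i>v$.

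Conversely, take a feasible plan of cost at most $c(F)+k(N+1)$. Because of $V_0$, some $|F|$ of its entries dominate the respective vectors of $F$. Because of $V_1$, each of the other $k$ entries costs at least $N+1$. Both bounds must hold with equality. So the first $|F|$ entries are exactly $F$, and each of the others equals some $a_v$.

Now consider the lot $V_{ij}$. Its $|F|-1$ vectors of cost greater than $N+1$ occupy all but one of the entries of $F$. Hence $a_i$ or $a_j$ is matched to one of the entries $a_v$, which forces $v\in\{i,j\}$. These at most $k$ vertices therefore cover every edge.

All numbers in the instance are at most $N$, so the hardness is strong. ∎

## 6. Conclusions.

Under Hypothesis A, the best ratio achievable for WWI in randomized time $(mn)^{O(2^\tau)}$ is $\Theta(\sqrt{p/\tau})$, for every budget $\tau$. In particular, the exponent in the exact algorithm of [8] must remain exponential in $p$, even if any constant ratio is accepted. The following questions remain open.

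1. What is the best $f$ for which ratio $g$ is achievable in time $f(p,g)(mn)^{O(1)}$? Our lower bound applies to such algorithms, but Algorithm 1 does not have this form, because it enumerates $\Omega(\log m)$ helpers.

2. Can the polynomial-time lower bound $p^{1/2-o(1)}$ be raised to $p^{1-o(1)}$? Theorem 2.1 shows that such a bound cannot extend to time $(mn)^{p^{O(1)}}$.

3. Both of our reductions use many lots. Does exact solution of WWI need time doubly exponential in $p$ already for $m=3$, and does Theorem 2.4 hold for $m=3$?

## REFERENCES

[1] N. Bansal, T. Oosterwijk, T. Vredeveld, and R. van der Zwaan, *Approximating vector scheduling: almost matching upper and lower bounds*, Algorithmica, 76 (2016).

[2] P. Berman and G. Schnitger, *On the complexity of approximating the independent set problem*, Information and Computation, 96 (1992).

[3] M. Bougeret, V. Boudet, T. Dokka, G. Duvillié, and R. Giroudeau, *On the complexity of wafer-to-wafer integration*, Discrete Optimization, 22 (2016).

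[4] M. Bougeret, G. Duvillié, and R. Giroudeau, *Approximability and exact resolution of the multidimensional binary vector assignment problem*, in Proceedings of ISCO, 2016.

[5] M. Bougeret, G. Duvillié, R. Giroudeau, and R. Watrigant, *Multidimensional binary vector assignment problem: standard, structural and above guarantee parameterizations*, Discrete Mathematics and Theoretical Computer Science, 19:4 (2017), #3.

[6] M. Cygan, M. Pilipczuk, and M. Pilipczuk, *Known algorithms for edge clique cover are probably optimal*, SIAM Journal on Computing, 45 (2016).

[7] T. Dokka, M. Bougeret, V. Boudet, R. Giroudeau, and F.C.R. Spieksma, *Approximation algorithms for the wafer to wafer integration problem*, in Proceedings of WAOA 2012, Lecture Notes in Computer Science 7846, pp. 286–297.

[8] T. Dokka, Y. Crama, and F.C.R. Spieksma, *Approximation algorithms for multi-dimensional vector assignment problems*, manuscript. Theorem and section numbers refer to this version.

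[9] I. Dinur, E. Fischer, G. Kindler, R. Raz, and S. Safra, *PCP characterizations of NP: toward a polynomially-small error-probability*, Computational Complexity, 20 (2011).

[10] I. Dinur, P. Harsha, and G. Kindler, *Polynomially low error PCPs with polyloglog n queries via modular composition*, in Proceedings of STOC, 2015; arXiv:1505.06362.

[11] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy, *Interactive proofs and the hardness of approximating cliques*, Journal of the ACM, 43 (1996).

[12] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, *Rectangles are nonnegative juntas*, SIAM Journal on Computing, 45 (2016).

[13] K. Jansen, F. Ohnesorge, and L. Pirotton, *A tight double-exponentially lower bound for high-multiplicity bin packing*, arXiv:2512.02691, 2025.

[14] OpenAI, *The Unique Games Theorem*, preprint, 2026.

[15] R. Rado, *A theorem on independence relations*, Quarterly Journal of Mathematics, 13 (1942).

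[16] S. Reda, G. Smith, and L. Smith, *Maximizing the functional yield of wafer-to-wafer 3-D integration*, IEEE Transactions on VLSI Systems, 17 (2009), pp. 1357–1362.

[17] D.W. Walkup, *Matchings in random regular bipartite digraphs*, Discrete Mathematics, 31 (1980).
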